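\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{{\rm T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A preference-free leverage cap for portfolio selection with regime-switching when the random horizon has an exponential factor}
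\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time portfolio selection with nonnegative wealth and a random exit time, and compare portfolios by first-order stochastic dominance of the wealth at exit. The market parameters are functions of an observed Markov chain. The switching and interest rates are bounded and nonnegative, and the Sharpe ratio is bounded and bounded away from zero. Suppose that the exit time is independent of the market and is the sum of an arbitrary nonnegative time and an independent exponential time of rate $c$. Exit at a bounded regime-dependent intensity may be added. We prove, in the weak formulation, that every portfolio is dominated by a feedback portfolio whose leverage obeys an explicit cap, both on its level and on its growth with wealth. The cap does not depend on preferences. With one regime, zero interest and Sharpe ratio $\theta$, it says that the holding of the growth-optimal fund rises by at most $1+2c/\theta^2$ per unit of wealth. For constant parameters we also prove the converse, for an arbitrary law of the independent exit time: the cap with parameter $c$ is valid if and only if the exit time has an exponential summand of rate $c$. If, in addition, the exit time has a log-concave density, the best of these caps is also optimal as a bound on the level alone.

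\bigskip\noindent
{\bf Key words:} Portfolio selection, random time horizon, regime-switching, stochastic dominance, leverage, non-concave utility, Hamilton--Jacobi--Bellman equation

\bigskip\noindent
{\bf MR(2020) Subject Classification:} 91G10, 93E20, 60E15, 35K55
\end{abstract}

\section{Introduction}

Markowitz \cite{Markowitz} divided portfolio selection into two tasks: one first discards the portfolios that nobody needs, and then lets preferences choose among the rest. Zhou and Li \cite{ZhouLi} carried out the first task for the mean-variance criterion in continuous time, and Zhou and Yin \cite{ZhouYin} added regime-switching. The study of uncertain exit goes back to Yaari \cite{Yaari}. It was developed for concave utilities by Bouchard and Pham \cite{BP} and Blanchet-Scalliet et al.\ \cite{BEJM}, and for the mean-variance criterion by Yu \cite{Yu}. Chen, Liu and Wu \cite{CLW}, whose paper is our starting point, combined a random horizon with non-Markovian regime-switching. They derived the efficient frontier and a mutual fund theorem.

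Each of these results is tied to a criterion. The broader question is what the uncertainty of the exit time implies for \emph{all} investors who prefer more to less. The mean-variance frontier does not answer it. Indeed, with positive interest and a positive exit density, every efficient portfolio in the numerical example of \cite{CLW} is stochastically dominated (Remark \ref{rem:MV}).

For a fixed horizon and a complete market, the undominated payoffs were found by Dybvig \cite{Dybvig}; see Bernard and Sturm \cite{BS} for incomplete markets. They admit no bound on leverage, and Carpenter \cite{Carpenter} showed that a manager who is paid with an option does take unbounded risk. For random horizons, some particular objectives are known to behave differently. A constant leverage maximizes the probability of reaching a goal before an exponential time (Browne \cite{Browne}, Bayraktar and Young \cite{BY}). Panageas and Westerfield \cite{PW} found that a risk-neutral manager with a high-water-mark contract and an indefinite horizon also chooses a finite leverage; see also Drechsler \cite{Drechsler}. These explicitly solvable problems are the closest precedents of our results. General non-concave objectives are harder, because concavification fails when the horizon is independent of the market, as Dehm, Nguyen and Stadje \cite{DNS} showed.

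We prove that a suitable exit time limits leverage for all monotone preferences over the exit wealth at once, and we identify the property of the exit time that is responsible. Say that a random time has an \emph{exponential factor of rate $c$} if it is the sum of a nonnegative time and an independent exponential time of rate $c$. Wealth is nonnegative and portfolios are understood in the weak formulation. There are two main results.

The first, Theorem \ref{thm:main}, concerns a market driven by an observed Markov chain, under the boundedness conditions of Assumption \ref{ass:market}. The investor leaves at an independent time with an exponential factor of rate $c$, or earlier at a regime-dependent intensity $k_i$. Then every portfolio is dominated by a feedback portfolio that holds, in regime $i$, between $0$ and $L_i$ times the growth-optimal position. Here $L_i>1$ solves
\begin{equation}\label{eq:L}
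(L_i-1)\Big(\frac{\theta_i^2}{2}+\frac{r_i}{L_i}\Big)=c+k_i+q_i,
\end{equation}
where $\theta_i$ is the Sharpe ratio, $r_i\ge0$ the interest rate and $q_i$ the rate of leaving the regime. The feedback also satisfies a one-sided bound on its slope in wealth. We call the two bounds together the \emph{cap}. It follows that optimal portfolios exist for every weakly upper semicontinuous monotone criterion, concave or not.

The second, Theorem \ref{thm:converse}, concerns constant parameters and an independent exit time with an arbitrary law on $(0,\infty)$. The cap with parameter $c$ is valid \emph{if and only if} the exit time has an exponential factor of rate $c$. In this market, therefore, postponing any independent evaluation date by an exponential delay removes the need for high leverage under every increasing reward, and no other independent random date yields the same cap. When the density of the exit time is log-concave, the best such cap is also optimal as a bound on the level of leverage alone.

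The main difficulty is that the utility may have any curvature, so the usual a priori bounds on the risk tolerance are not available. We use instead a path-swapping argument, in the spirit of Hobson \cite{Hobson}, to show that the marginal value of wealth is monotone in the exit density. Comparing the problem with its own time translate then gives a one-sided bound on a mixed derivative, in the manner of B\'enilan and Crandall \cite{BC}. The Hamilton--Jacobi--Bellman equation turns this bound into a Riccati inequality in the wealth variable, whose solutions explode unless they respect the cap. To pass from smooth utilities to all portfolios, we approximate efficient points by maximizers of strictly positive functionals, an idea of Arrow, Barankin and Blackwell \cite{ABB}.

Section 2 sets up the model and defines the cap. Section 3 studies the attainable laws. Sections 4 and 5 solve the problem for smooth data. Section 6 proves the first main result and Section 7 the second. Section 8 concludes.

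\section{Problem Formulation}

Let $\cE$ be a finite or countable set of regimes. Let $Q=(q_{ij})$ be a generator on $\cE$, and put $q_i=\sum_{j\neq i}q_{ij}=-q_{ii}$. The market has a bond and $d$ stocks. In regime $i$ the interest rate is $r_i$, the vector of excess returns is $B_i\in\R^d$, and the volatility is an invertible matrix $\sigma_i$. We also fix exit intensities $k_i$, which may vanish. Put
\[
\theta_i=|\sigma_i^{-1}B_i|,\qquad \varpi_i=(\sigma_i\sigma_i^\T)^{-1}B_i .
\]
Thus $\theta_i$ is the Sharpe ratio and $\varpi_i$ is the vector of weights of the growth-optimal fund.

\begin{assumption}\label{ass:market}
The numbers $r_i$, $k_i$, $q_i$, $\theta_i$ and $1/\theta_i$ are nonnegative and bounded in $i\in\cE$.
\end{assumption}

This assumption holds throughout. By \emph{constant parameters} we mean that there is one regime and $k=0$.

\begin{remark}
A state may be the list of all regimes visited so far, so the parameters may depend on that list. Arbitrary predictable parameters, as in \cite{CLW}, are not covered.
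\end{remark}

Fix an initial wealth $x_0>0$ and an initial regime $i_0$. A parameter without an index is evaluated at the current regime $\alpha_t$.

\begin{definition}
An \emph{admissible portfolio} consists of a filtered probability space, a $d$-dimensional Brownian motion $W$ and a Markov chain $\alpha$ with generator $Q$ and $\alpha_0=i_0$, both relative to that filtration, and a progressively measurable process $\pi$. We require that $\int_0^t|\sigma^\T\pi|^2\dd s<\infty$ for all $t$, and that the solution of
\begin{equation}\label{eq:wealth}
\dd X_t=(rX_t+B^\T\pi_t)\dd t+\pi_t^\T\sigma\,\dd W_t,\qquad X_0=x_0,
\end{equation}
is nonnegative.
\end{definition}

The processes $W$ and $\alpha$ are automatically independent. Let $e_i=\sigma_i^{-1}B_i/\theta_i$. Then $\overline W=\int e^\T\dd W$ is a scalar Brownian motion. If $\pi_t=m_tX_t\varpi$ for a bounded process $m$, which we call the \emph{leverage}, then $X>0$ and $\xi=\log X$ satisfies
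\begin{equation}\label{eq:log}
\dd\xi_t=\big[r+\theta^2(m_t-\tfrac12m_t^2)\big]\dd t+\theta m_t\,\dd\overline W_t .
\end{equation}

The exit time is $\tau=\tau_1\wedge\tau_2$. Here $\tau_1$ takes values in $(0,\infty)$, and $\tau_2$ is the first time at which $\int_0^tk\,\dd s$ reaches a standard exponential variable. This variable, $\tau_1$ and the filtration are mutually independent. We write $F(t)=\PP(\tau_1\le t)$ and $G=1-F$.

\begin{assumption}\label{ass:exit}
For some $c>0$, the time $\tau_1$ has an exponential factor of rate $c$. That is, it has the law of $\tau_0+\zeta$, where $\tau_0\geq0$ and $\zeta$ is an independent exponential time of rate $c$.
\end{assumption}

Equivalently, $\tau_1$ has a density $f$ such that ${\rm e}^{ct}f(t)$ is nondecreasing. Indeed, the density of $\tau_0+\zeta$ is
\begin{equation}\label{eq:density}
f(t)=c\,{\rm e}^{-ct}A(t),\qquad A(t)=\E[{\rm e}^{c\tau_0};\,\tau_0\le t].
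\end{equation}
Conversely, if $A$ is nondecreasing and we set $A(0-)=0$, then ${\rm e}^{-ct}\dd A(t)$ is the required law of $\tau_0$.

The \emph{exit law} $\mu^\pi$ of a portfolio is the law of $X_\tau$. When $\tau_1$ has a density $f$,
\begin{equation}\label{eq:exitlaw}
\int U\,\dd\mu^\pi=\E\int_0^\infty D_t\,\varphi(t,\alpha_t)\,U(X_t)\,\dd t,\qquad
D_t={\rm e}^{-\int_0^tk\,\dd s},\quad \varphi(t,i)=f(t)+k_iG(t).
\end{equation}

\begin{definition}
For laws on the line, write $\mu\succeq\nu$ if $\mu(x,\infty)\ge\nu(x,\infty)$ for all $x$. A portfolio $\pi'$ \emph{dominates} $\pi$ if $\mu^{\pi'}\succeq\mu^\pi$. A portfolio is \emph{efficient} if every admissible portfolio that dominates it has the same exit law.
\end{definition}

\begin{remark}\label{rem:MV}
With a random horizon, a mean-variance efficient portfolio can be strictly dominated. Take the setting of the numerical example in \cite{CLW}: one stock, constants $r,\theta>0$, a constant positive exit density on $[0,T)$, forced exit at $T$, and no sign constraint on wealth. By \cite[Theorems 4.3 and 6.1, Corollary 6.2]{CLW}, each portfolio on the efficient branch is $S_t\varpi$ with $S=\gamma g-X$. Here $\gamma>0$ is a constant, and $g'=rg-h$ for a deterministic function $h$ that is positive on $[0,T)$. Hence
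\[
\dd S=[(r-\theta^2)S-\gamma h]\,\dd t-\theta S\,\dd W .
\]
Variation of constants shows that $\PP(S_t<0)>0$ for every $t\in(0,T]$. Let $\tilde S$ solve the same equation with noise term $-\theta|\tilde S|\dd W$. It has the same law as $S$. The wealth of the portfolio $|\tilde S|\varpi$ is
\[
\gamma g(t)-\tilde S_t+2\theta^2\int_0^t{\rm e}^{r(t-s)}\tilde S_s^-\,\dd s ,
\]
so this portfolio strictly dominates the original one.
\end{remark}

We now define the cap. Given $c>0$, put
\begin{equation}\label{eq:Psi}
\kappa_i=\frac{2(c+k_i+q_i)}{\theta_i^2},\qquad \rho_i=\frac{2r_i}{\theta_i^2},\qquad
\Psi_i(m)=\kappa_i-(\rho_i+m)\Big(1-\frac1m\Big).
\end{equation}
Then $\Psi_i(m)=(L_i-m)(m+\ell_i)/m$, where
\[
L_i=\tfrac12\Big(1+\kappa_i-\rho_i+\sqrt{(1+\kappa_i-\rho_i)^2+4\rho_i}\Big)\in(1,1+\kappa_i],\qquad \ell_i=\rho_i/L_i .
\]
The equation $\Psi_i(L_i)=0$ is \eqref{eq:L}. For $0\le m\le L_i$ let
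\[
J_i(m)=(L_i-m)^{\beta_i}(m+\ell_i)^{1-\beta_i},\qquad \beta_i=\frac{L_i}{L_i+\ell_i},
\]
which means $J_i(m)=L_i-m$ when $r_i=0$. The function $J_i$ is continuous and strictly decreasing, $J_i(L_i)=0$, and $J_i'/J_i=-1/\Psi_i$ on $(0,L_i)$.

\begin{definition}\label{def:cap}
A \emph{$c$-capped rule} is a Borel function $m(t,x,i)\in[0,L_i]$ such that, for all $t$ and $i$,
\[
x\longmapsto x\,J_i\big(m(t,x,i)\big)\quad\text{is nondecreasing on }(0,\infty).
\]
An admissible portfolio is \emph{$c$-capped} if $\pi_t=m(t,X_t,\alpha_t)X_t\varpi$, $\dd t\otimes\dd\PP$-a.e., for such a rule.
\end{definition}

When $r_i=0$, the definition says that the amount $s(x)=x\,m(t,x,i)$ held in the fund satisfies
\[
s\geq0,\qquad s(0+)=0,\qquad s(y)-s(x)\le(1+\kappa_i)(y-x)\quad\text{for }x<y .
\]
In general it is the integrated form of $x\,\partial_xm\le\Psi_i(m)$, as the next lemma shows.

\begin{lemma}\label{lem:equiv}
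Let $m:\R\to(0,L_i]$ be continuous. Then ${\rm e}^\xi J_i(m(\xi))$ is nondecreasing if and only if $m(\xi)-\int_0^\xi\Psi_i(m(y))\dd y$ is nonincreasing.
\end{lemma}

\begin{proof}
Under either condition, $m$ has locally finite variation on the open set $O=\{m<L_i\}$. There $\Psi_i(m)>0$ and
\[
\dd\log\big({\rm e}^\xi J_i(m)\big)=\dd\xi-\dd m/\Psi_i(m).
\]
So the two conditions agree on each component of $O$. A continuous nonnegative function that is nondecreasing on each interval where it is positive is nondecreasing on $\R$. Hence the second condition implies the first. If the first holds, then $O=(\xi_1,\infty)$ for some $\xi_1\in[-\infty,\infty]$. To the left of $\xi_1$ we have $m=L_i$ and $\Psi_i(m)=0$, and the second condition follows by continuity.
\end{proof}

\section{Feasibility}

Let $\cA$ be the set of exit laws of admissible portfolios. Let $\cK$ be its closure under weak convergence of probability measures on $[0,\infty)$.

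\begin{lemma}\label{lem:K}
The set $\cK$ is convex and compact. For each $\nu\in\cK$ there is a $\succeq$-maximal element $\nu^*$ of $\cK$ with $\nu^*\succeq\nu$.
\end{lemma}

\begin{proof}
Choosing between two portfolios by a coin toss at time $0$ shows that $\cA$ is convex. Let $Z$ be the stochastic exponential of $-\int\theta\,\dd\overline W$. Its law does not depend on the portfolio, and $Z_t{\rm e}^{-\int_0^tr\,\dd s}X_t$ is a nonnegative supermartingale. Hence $\sup_{t\le T}X_t$ is bounded in probability, uniformly over portfolios. Since $\tau\le\tau_1<\infty$, the set $\cA$ is tight. For $\nu^*$ take a maximizer of $\int x(1+x)^{-1}\mu(\dd x)$ over the compact set $\{\mu\in\cK:\mu\succeq\nu\}$.
\end{proof}

The same supermartingale shows that wealth stays at zero once it gets there. We next give two cases in which a bound on leverage is not feasible. Part (ii) uses the goal-reaching strategy of \cite{Browne,BY}.

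\begin{proposition}\label{prop:level}
Let the parameters be constant. Suppose that, for some $M<\infty$, every admissible portfolio is dominated by one with $|\sigma^\T\pi|\le M\theta X$.
\begin{itemize}
\item[\rm(i)] Then $\E\,{\rm e}^{a\tau}=\infty$ for some $a$. In particular, $\tau$ is unbounded.
\item[\rm(ii)] If Assumption \ref{ass:exit} holds and $\E\,{\rm e}^{a\tau}<\infty$ for all $a<c$, then $M\ge L$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $B^\T\pi\le\theta|\sigma^\T\pi|$, It\^o's formula shows that a portfolio with $|\sigma^\T\pi|\le M\theta X$ satisfies, for $p,z>0$,
\begin{equation}\label{eq:tail}
\PP(X_\tau\ge z)\le(x_0/z)^p\,\E\,{\rm e}^{\Lambda(p)\tau},\qquad
\Lambda(p)=pr+p\theta^2\max_{0\le m\le M}\big[m-\tfrac12(1-p)m^2\big].
\end{equation}

(i) For $z>x_0$, hold the constant position $S\varpi$ until wealth reaches $0$ or $z$, and then hold only the bond. As $S\to\infty$, the duration of this bet tends to $0$ and its probability of success tends to $x_0/z$. So some admissible portfolio has $\PP(X_\tau\ge z)\ge x_0/(2z)$. If all exponential moments of $\tau$ were finite, this would contradict \eqref{eq:tail} with $p=2$ and $z$ large.

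(ii) Let $p_0=1-1/L$. Use the constant leverage $L$ until the time $T_z$ at which wealth reaches $z$, and then hold only the bond. By \eqref{eq:L}, ${\rm e}^{-ct}X_t^{p_0}$ is a bounded martingale up to $T_z$. Since $G(t)\ge{\rm e}^{-ct}$,
\[
\PP(X_\tau\ge z)\ge\E\,{\rm e}^{-cT_z}=(x_0/z)^{p_0}.
\]
If $M<L$, then $\Lambda(p_0)<p_0(r+\theta^2L/2)=c$. Thus $\Lambda(p)<c$ for some $p>p_0$, and \eqref{eq:tail} gives a contradiction for large $z$.
\end{proof}

\section{Related Hamilton--Jacobi--Bellman Equation}

Let $\psi(y)=1/(1+{\rm e}^{-y})$. We call a utility $U$ \emph{regular} if $U(0)=0$ and $U(x)=u(\log x)$, where
\begin{equation}\label{eq:regU}
u(\xi)=\int_\R\psi\big(N(\xi-y)\big)\,w(\dd y)
\end{equation}
for some $N\ge1$ and some finite positive measure $w\neq0$. Then $U$ is bounded and continuous on $[0,\infty)$, and all derivatives of $u$ are bounded. Moreover $u'>0$ and $|u''|\le Nu'$. No concavity is assumed.

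We first restrict the leverage to $I=[1/(N+1),M]$, where $M>\sup_iL_i$ is fixed. A \emph{weight} is a function $\varphi\geq0$ on $(-1,\infty)\times\cE$, of class $C^1$ in $t$, such that $\sup_i(\varphi+|\partial_t\varphi|)$ is bounded and integrable. For a weight $\varphi$ define
\begin{equation}\label{eq:value}
v_i(t,\xi)=\sup_m\ \E\int_0^\infty D_s\,\varphi(t+s,\alpha_s)\,u(\xi+Y^m_s)\,\dd s,\qquad \alpha_0=i .
\end{equation}
The supremum is over the $I$-valued processes that are progressive for the filtration of $(W,\alpha)$, and $Y^m$ solves \eqref{eq:log} with $Y_0^m=0$. The Hamiltonian is
\[
H_i(p,P)=\max_{m\in I}\Big\{\big[r_i+\theta_i^2(m-\tfrac12m^2)\big]p+\tfrac12\theta_i^2m^2P\Big\}.
\]

We use the Evans--Krylov theorem in the following form (see \cite{Krylov87,Wang}). Let $H$ be a maximum of linear operators with constant, uniformly bounded and uniformly elliptic coefficients, and let $g$ be locally Lipschitz. Then every continuous viscosity solution of $\partial_tv+H(v',v'')=g$ on an open set is of class $C^{1,2}$. Here and below, primes on functions of $(t,\xi)$ denote derivatives in $\xi$.

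\begin{lemma}\label{lem:reg}
The functions $v_i$ are bounded and Lipschitz, uniformly in $i$. They are of class $C^{1,2}$ and satisfy
\begin{gather}
\partial_tv_i+H_i(v_i',v_i'')-(k_i+q_i)v_i+\sum_{j\ne i}q_{ij}v_j+\varphi(t,i)\,u=0,\label{eq:HJB}\\
v_i''+Nv_i'\ge0 .\label{eq:semiconvex}
\end{gather}
For each $T>0$ there is a continuous function $\delta_T>0$, which does not depend on $\varphi$, such that
\begin{equation}\label{eq:lower}
v_i'(t,\xi)\ge\delta_T(\xi)\int_t^{t+T}\inf_j\varphi(s,j)\,\dd s .
\end{equation}
\end{lemma}

\begin{proof}
The family $\{Y^m\}$ does not depend on $(t,\xi)$, so the first assertion is clear from \eqref{eq:value}. By dynamic programming up to the first switch, $v_i$ is a viscosity solution of \eqref{eq:HJB}; see \cite{FS}. The terms of \eqref{eq:HJB} without derivatives are Lipschitz. Hence $v_i\in C^{1,2}$.

Let $g(\xi)$ be the expectation in \eqref{eq:value} for a fixed $m$. Then $g''+Ng'\ge0$, which means that $g$ is a convex function of ${\rm e}^{-N\xi}$. A supremum of convex functions is convex, and this gives \eqref{eq:semiconvex}.

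Finally, choose $K$ such that $\PP(\sup_{s\le T}|Y_s^m|\le K)\ge\frac12$ for all $m$ and $i$. Put
\[
\delta_T(\xi)=\tfrac12\,{\rm e}^{-T\sup_jk_j}\min_{|y|\le K}u'(\xi+y).
\]
Each $g'$ is at least the right side of \eqref{eq:lower}. The same is therefore true of $v_i'$.
\end{proof}

Where $v_i'>0$, let $R=1-v_i''/v_i'$. This is the relative risk aversion of the value function, and $R\le N+1$ by \eqref{eq:semiconvex}. Hence
\begin{equation}\label{eq:eta}
H_i(v_i',v_i'')=\tfrac12\theta_i^2\,v_i'\,(\rho_i+\eta),\qquad
\eta:=\max_{m\in I}(2m-m^2R)=
\begin{cases}1/R,&R\ge1/M,\\ 2M-M^2R,&R<1/M.\end{cases}
\end{equation}
The maximizer is $\eta\wedge M$, and it is also the unique maximizer over $[0,M]$.

The next lemma uses only the monotonicity of $u$ and the continuity of wealth.

\begin{lemma}\label{lem:swap}
If $v^1,v^2$ correspond to weights $\varphi^1\ge\varphi^2$, then $v_i^1(t,\cdot)-v_i^2(t,\cdot)$ is nondecreasing.
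\end{lemma}

\begin{proof}
Let $\Xi^+$ and $\Xi^-$ be any two controlled log-wealth processes that start from $\xi^+>\xi^-$. Let $S\leq\infty$ be their first meeting time. Exchanging the two controls after $S$ gives controlled processes $\hat\Xi^\pm$ that equal $\Xi^\pm$ before $S$ and $\Xi^\mp$ afterwards. Write $\Pi^l$ for the expected payoff with weight $\varphi^l$. The contributions after $S$ cancel, so
\begin{align*}
&\Pi^1(\hat\Xi^+)+\Pi^2(\hat\Xi^-)-\Pi^1(\Xi^-)-\Pi^2(\Xi^+)\\
&\qquad=\E\int_0^SD_s\,(\varphi^1-\varphi^2)(t+s,\alpha_s)\,\big[u(\Xi_s^+)-u(\Xi_s^-)\big]\dd s\ \ge\ 0 .
\end{align*}
Taking the supremum over $\Xi^\pm$ gives $v_i^1(t,\xi^+)+v_i^2(t,\xi^-)\ge v_i^1(t,\xi^-)+v_i^2(t,\xi^+)$.
\end{proof}

We call the horizon \emph{regular} if Assumption \ref{ass:exit} holds and the law of $\tau_0$ is the sum of a positive atom at $0$ and a smooth density with compact support in $(0,\infty)$. Then $A$ in \eqref{eq:density} is smooth and positive, and it is constant near $0$ and near $\infty$. Extend $A$ to $(-1,0)$ as a constant, and extend $f$ and $G(t)=\int_0^\infty f(t+s)\dd s$ accordingly. The function $\varphi$ of \eqref{eq:exitlaw} is then a weight. For some $C$ it satisfies
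\begin{equation}\label{eq:phi}
0<f\le\varphi\le C{\rm e}^{-ct},\qquad -c\,\varphi\le\partial_t\varphi\le C\varphi ,
\end{equation}
because $G$ inherits the bounds of $f$.

\begin{theorem}\label{thm:cap}
Let the utility and the horizon be regular. Then $\eta=1/R\le L_i$ everywhere, and $m(t,x,i):=\eta(t,\log x,i)$ is a $c$-capped rule. It is continuous, and it is locally Lipschitz in $x$, locally uniformly in $t$.
\end{theorem}

\begin{proof}
By \eqref{eq:lower}, $v_i'>0$. For $\varepsilon>0$, the weight $\varphi(\cdot+\varepsilon,\cdot)$ has value function $v_i(t+\varepsilon,\xi)$. By \eqref{eq:phi},
\[
{\rm e}^{c\varepsilon}\varphi(\cdot+\varepsilon,\cdot)\ \ge\ \varphi\ \ge\ {\rm e}^{-C\varepsilon}\varphi(\cdot+\varepsilon,\cdot).
\]
Apply Lemma \ref{lem:swap} to both inequalities, divide by $\varepsilon$ and let $\varepsilon\to0$. It follows that $\partial_tv_i+cv_i$ and $Cv_i-\partial_tv_i$ are nondecreasing in $\xi$. Their sum is Lipschitz, so each of them is Lipschitz in $\xi$, uniformly in $t$.

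Now write \eqref{eq:HJB} as
\[
\tfrac12\theta_i^2\big[v_i'(\rho_i+\eta)-\kappa_iv_i\big]=-(\partial_tv_i+cv_i)-\sum_{j\neq i}q_{ij}v_j-\varphi(t,i)\,u .
\]
The right side is Lipschitz and nonincreasing in $\xi$. Hence $\eta$ has the stated Lipschitz property. Differentiating and using $v_i''=(1-R)v_i'$, we obtain
\begin{equation}\label{eq:riccati}
\eta'\le\kappa_i-(\rho_i+\eta)(1-R)\qquad\text{for a.e.\ }\xi .
\end{equation}
If $\eta\le M$, then $R=1/\eta$ and the right side is $\Psi_i(\eta)$. If $\eta>M$, then $1-R=1-1/M+(\eta-M)/M^2$. In both cases
\[
\eta'\le\widetilde\Psi(\eta):=\Psi_i(\eta\wedge M)-M^{-2}\big[(\eta-M)^+\big]^2 .
\]

The function $\widetilde\Psi$ is negative on $(L_i,\infty)$, and $1/|\widetilde\Psi|$ is integrable at infinity. Suppose that $\eta(\xi_1)>L_i$ for some $\xi_1$. Then $\eta(\xi)\ge\eta(\xi_1)$ for all $\xi<\xi_1$, and
\[
\xi_1-\xi\le\int_{\eta(\xi_1)}^{\eta(\xi)}\frac{\dd y}{|\widetilde\Psi(y)|}\le\int_{\eta(\xi_1)}^{\infty}\frac{\dd y}{|\widetilde\Psi(y)|}<\infty .
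\]
This is impossible as $\xi\to-\infty$. Therefore $\eta\le L_i<M$, so $\eta=1/R$, and \eqref{eq:riccati} reads $\eta'\le\Psi_i(\eta)$. Lemma \ref{lem:equiv} completes the proof.
\end{proof}

\section{Solution to the Unconstrained Problem}

By Theorem \ref{thm:cap}, the restriction $m\in I$ does not bind. We now remove it.

\begin{theorem}\label{thm:verif}
Let the utility $U$ and the horizon be regular. The rule of Theorem \ref{thm:cap} defines a $c$-capped portfolio. Its exit law is the unique maximizer of $\int U\dd\mu$ over $\mu\in\cK$.
\end{theorem}

\begin{proof}
The rule is bounded and locally Lipschitz. So it defines a unique strong solution $\hat X>0$ on any space that carries $(W,\alpha)$, and the law of $(\hat X,\alpha)$ does not depend on the space. Let $\hat\mu$ be its exit law.

Put $V(t,x,i)=v_i(t,\log x)$ and $s(t,x,i)=x\,m(t,x,i)$. Since $m=1/R$, we have $V_x=-sV_{xx}>0$. Also $H_i=r_ixV_x+\frac12\theta_i^2sV_x$. For an admissible portfolio, and while $X>0$, It\^o's formula and \eqref{eq:HJB} give
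\begin{equation}\label{eq:ito}
\dd\big[D_tV(t,X_t,\alpha_t)\big]+D_t\varphi\,U(X_t)\,\dd t
=-\tfrac12D_t|V_{xx}|\,\big|\sigma^\T(\pi_t-s\varpi)\big|^2\dd t+\dd(\text{local martingale}).
\end{equation}
Let $T_0$ be the hitting time of $0$. Since $V\ge0$, $U\ge0$ and $U(0)=0$, localization and monotone convergence yield
\begin{equation}\label{eq:regret}
\int U\dd\mu^\pi+\tfrac12\E\int_0^{T_0}D_t|V_{xx}|\,\big|\sigma^\T(\pi_t-s\varpi)\big|^2\dd t\le V(0,x_0,i_0).
\end{equation}
For $\hat X$ the drift in \eqref{eq:ito} vanishes, and $V\le C'{\rm e}^{-ct}$. Hence $\int U\dd\hat\mu=V(0,x_0,i_0)$, and $\hat\mu$ is a maximizer over $\cK$.

Let $\mu\in\cK$ be any maximizer, and choose portfolios $\pi^n$ with $\mu^{\pi^n}\to\mu$. The second term of \eqref{eq:regret} tends to $0$ along this sequence. On the space of $\pi^n$, let $X^n$ be its wealth and let $\hat X^n$ be the wealth under the rule. Fix $T$, a finite set of regimes and a compact interval in $(0,\infty)$. Stop at the first time $S_n$ at which $t=T$, or $\alpha$ leaves the finite set, or one of $X^n,\hat X^n$ leaves the interval. Before $S_n$, the factor $D|V_{xx}|$ is bounded below and $s$ is Lipschitz in $x$. Gronwall's inequality gives
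\[
\E\sup_{t\le S_n}|X^n_t-\hat X_t^n|^2\longrightarrow0 .
\]
Since the law of $(\hat X^n,\alpha)$ is fixed, enlarging the set and the interval shows that $X^n-\hat X^n\to0$ in probability, uniformly on $[0,T]$. By \eqref{eq:exitlaw}, $\mu=\hat\mu$.
\end{proof}

\section{Efficient Portfolios}

We now remove the regularity of the horizon and every reference to a utility.

\begin{theorem}[leverage cap]\label{thm:main}
Let Assumptions \ref{ass:market} and \ref{ass:exit} hold. For every $\nu\in\cK$ there is an efficient $c$-capped portfolio $\pi^*$ with $\mu^{\pi^*}\succeq\nu$. In particular, every admissible portfolio is dominated by an efficient $c$-capped portfolio.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:K}, it suffices to show that each maximal element $\nu^*$ of $\cK$ is the exit law of a $c$-capped portfolio.

\medskip\noindent
\emph{Step 1: $\nu^*$ is a limit of exit laws of $c$-capped portfolios.}
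Approximate the law of $\tau_0$ weakly by laws that give regular horizons. Convolution with a fixed density turns weak convergence into $L^1$ convergence, so the corresponding densities satisfy $\|f_n-f\|_{L^1}\to0$. Replacing $f$ by $f_n$ changes the exit law of any portfolio by at most $\|f_n-f\|_{L^1}$ in total variation. Let $\cK_n$ be the set $\cK$ for the $n$th horizon. We can therefore choose $\nu_n\in\cK_n$ with $\nu_n\to\nu^*$.

For $\mu\in\cK_n$ define
\[
g_n(y,\mu)=\int\psi\big(n(\log x-y)\big)\,(\nu_n-\mu)(\dd x),\qquad
\Phi_n(\mu)=\int_\R{\rm e}^{\,ng_n(y,\mu)-y^2}\dd y .
\]
The functional $\Phi_n$ is continuous, so it has a minimizer $\mu_n$ on the convex compact set $\cK_n$. Differentiate $\Phi_n$ at $\mu_n$ along segments in $\cK_n$. This shows that $\mu_n$ maximizes $\int U_n\dd\mu$ over $\cK_n$, where $U_n$ is the regular utility \eqref{eq:regU} with
\[
N=n,\qquad w(\dd y)={\rm e}^{\,ng_n(y,\mu_n)-y^2}\dd y .
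\]
By Theorem \ref{thm:verif}, $\mu_n$ is the exit law, for the $n$th horizon, of a $c$-capped portfolio $\pi^n$.

Along a subsequence, the exit laws $\mu^{\pi^n}$ for the original horizon converge to some $\mu\in\cK$. Then $\mu_n\to\mu$ as well. For all but countably many $y$,
\[
g_n(y,\mu_n)\longrightarrow\nu^*({\rm e}^y,\infty)-\mu({\rm e}^y,\infty).
\]
Since $\Phi_n(\mu_n)\le\Phi_n(\nu_n)=\int{\rm e}^{-y^2}\dd y$, Fatou's lemma shows that this limit is nonpositive for a.e.\ $y$. Thus $\mu\succeq\nu^*$, and maximality gives $\mu=\nu^*$.

\medskip\noindent
\emph{Step 2: the leverages converge strongly.}
Let $\alpha^n$, $\xi^n$ and $m^n$ be the regime, log-wealth and leverage processes of $\pi^n$. The $m^n$ are uniformly bounded, so the laws of
\[
\Big(\alpha^n,\ \xi^n,\ \int_0^\cdot m^n\dd t,\ \int_0^\cdot(m^n)^2\dd t\Big)
\]
are tight. By Skorokhod's theorem we may assume that a subsequence converges a.s.\ to $(\alpha,\xi,\int_0^\cdot b\,\dd t,\int_0^\cdot a\,\dd t)$. Almost surely, $m^n\to b$ and $(m^n)^2\to a$ weakly in each $L^2(0,T)$, so $0\le b\le\sqrt a$. Also $\alpha^n_t=\alpha_t$ for large $n$ at every continuity time of $\alpha$.

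The martingale properties pass to the limit by uniform integrability. In the filtration of the limit, $\alpha$ is a chain with generator $Q$, and
\[
\xi_t-\log x_0-\int_0^t\big[r+\theta^2(b-\tfrac12a)\big]\dd s
\]
is a continuous martingale with quadratic variation $\int\theta^2a\,\dd s$. On an extension of the space this martingale equals $\int\theta\sqrt a\,\dd\overline W$ for a Brownian motion $\overline W$. Take a further independent $d$-dimensional Brownian motion $W^\circ$ and set $\dd W=e\,\dd\overline W+({\rm Id}-ee^\T)\dd W^\circ$. Then $W$ is a Brownian motion with $\int e^\T\dd W=\overline W$.

On this space the leverage $\sqrt a$ defines an admissible portfolio $\pi^*$. By \eqref{eq:log}, its log-wealth is
\[
\xi_t+\int_0^t\theta^2\big(\sqrt a-b\big)\dd s\ \ge\ \xi_t .
\]
By \eqref{eq:exitlaw} and Step 1, ${\rm e}^{\xi_\tau}$ has law $\nu^*$. Hence $\mu^{\pi^*}\succeq\nu^*$, and maximality gives $\mu^{\pi^*}=\nu^*$. The last integral therefore vanishes a.s.\ at $t=\tau$. It is nondecreasing in $t$, and $f(t)>0$ for all large $t$, so it vanishes identically. Thus $a=b^2$, and $\pi^*$ has leverage $b$ and wealth $X={\rm e}^\xi$.

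Weak convergence and convergence of the norms now give $m^n\to b$ in $L^2(0,T)$, almost surely. Along a further subsequence, $m^n\to b$ holds $\dd t\otimes\dd\PP$-a.e. In particular $b_t\le L_{\alpha_t}$.

\medskip\noindent
\emph{Step 3: the limit follows a $c$-capped rule.}
Let $Y_t=X_tJ_{\alpha_t}(b_t)$. Take an independent copy of the whole construction, marked by a tilde. Each $\pi^n$ is $c$-capped. Passing to the limit, we find that for a.e.\ $t$, almost surely,
\[
\alpha_t=\tilde\alpha_t\ \text{ and }\ X_t<\tilde X_t\quad\Longrightarrow\quad Y_t\le\tilde Y_t .
\]
To treat ties, note that $\xi-\tilde\xi$ is a continuous semimartingale with quadratic variation $\int(\theta^2b^2+\tilde\theta^2\tilde b^2)\dd t$. By the occupation time formula, $b=\tilde b=0$ a.e.\ on $\{\xi=\tilde\xi\}$. So for a.e.\ $t$, almost surely,
\begin{equation}\label{eq:comonotone}
\alpha_t=\tilde\alpha_t\ \text{ and }\ X_t\le\tilde X_t\quad\Longrightarrow\quad Y_t\le\tilde Y_t .
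\end{equation}

Define
\[
h(t,x,i)=\sup\big\{y\in\mathbb{Q}_{\geq0}:\ \PP(\alpha_t=i,\ X_t\ge x,\ Y_t<y)=0\big\}\in[0,\infty].
\]
This function is Borel and nondecreasing in $x$. Fix a time $t$ at which \eqref{eq:comonotone} holds. By Fubini's theorem, $h(t,X_t,\alpha_t)\ge Y_t$ a.s.

Suppose that the event $\{\alpha_t=i,\ Y_t<y<h(t,X_t,i)\}$ has positive probability for some $i$ and some rational $y$. By symmetry, with positive probability both copies lie in this event and $\tilde X_t\ge X_t$. But if the first copy lies in the event, the definition of $h$ gives conditional probability zero to $\{\tilde\alpha_t=i,\ \tilde X_t\ge X_t,\ \tilde Y_t<y\}$. This contradiction shows that $h(t,X_t,\alpha_t)=Y_t$ a.s.

Finally, define $m(t,x,i)\in[0,L_i]$ by
\[
x\,J_i\big(m(t,x,i)\big)=\min\{h(t,x,i),\ xJ_i(0)\}.
\]
The right side is nondecreasing in $x$, so $m$ is a $c$-capped rule. Moreover $b_t=m(t,X_t,\alpha_t)$ a.e.
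\end{proof}

\begin{corollary}[mutual fund theorem and existence]\label{cor:exist}
Let Assumptions \ref{ass:market} and \ref{ass:exit} hold, and let $\mathcal V:\cK\to[-\infty,\infty]$ be nondecreasing for $\succeq$. Then the supremum of $\mathcal V(\mu^\pi)$ over admissible portfolios equals the supremum over $c$-capped portfolios, which use only the bond and the growth-optimal fund. If $\mathcal V$ is weakly upper semicontinuous, the supremum is attained by an efficient $c$-capped portfolio.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main}. For the second, apply that theorem to a maximizer of $\mathcal V$ on the compact set $\cK$.
\end{proof}

\begin{remark}
The existence statement covers $\E\,U(X_\tau)$ for every bounded, nondecreasing and right-continuous $U$. It covers rank-dependent criteria with a bounded continuous nondecreasing utility and a continuous distortion. One may add feasible constraints of the form $\PP(X_\tau\ge z)\ge p$, by setting $\mathcal V=-\infty$ where they fail.
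\end{remark}

\section{Necessity of the Exponential Factor}

In this section the parameters are constant, so $\tau=\tau_1$. Assumption \ref{ass:exit} is not imposed, and the law of $\tau$ may have atoms or a singular part.

\begin{theorem}\label{thm:converse}
Let the parameters be constant, with $r\ge0$ and $\theta>0$. Let $\tau$ be an independent exit time with any law on $(0,\infty)$, and fix $c>0$ and $x_0>0$. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Every admissible portfolio is dominated by a $c$-capped portfolio.
\item[\rm(ii)] The time $\tau$ has an exponential factor of rate $c$.
\end{itemize}
\end{theorem}

We first extract from (i) an inequality for value functions. For a bounded continuous $U$, put
\[
V^U(t,x)=\sup\ \E\int_{(t,\infty)}U(X_s)\,\dd F(s),
\]
where the supremum is over admissible portfolios that start from $X_t=x$. For fixed $0<t_1<t_2$, let
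\[
\Delta^U(x)={\rm e}^{ct_2}V^U(t_2,x)-{\rm e}^{ct_1}V^U(t_1,x).
\]

We use three classical facts.
\begin{itemize}
\item[(a)] Let $y\in C^{1,2}$ be bounded and solve $\partial_ty+ay''+by'=g$ in one space dimension, where $a,b,g$ are bounded and measurable and $\inf a>0$. Then $y$ and $y'$ satisfy interior H\"older estimates that depend only on these bounds (Kruzhkov \cite{Kruzhkov}; see also \cite{Lieberman}). The reason is that $y'$ solves an equation in divergence form.
\item[(b)] A stochastic differential equation with bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution \cite[Section 2.6]{Krylov80}.
\item[(c)] The law of such a solution at any positive time has full support \cite[Section I.8]{Bass}.
\end{itemize}

\begin{lemma}\label{lem:delta}
Suppose that statement {\rm(i)} holds and that $U$ is regular. Then $V^U(t,\cdot)$ is concave, and $\Delta^U+{\rm e}^{ct_2}U$ is nondecreasing on $(0,\infty)$.
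\end{lemma}

\begin{proof}
By Proposition \ref{prop:level}(i), $G(t)>0$ for all $t$. Fix $M>L$.

\medskip\noindent
\emph{Step 1: the restricted problem.}
Mollify $G$ to obtain smooth functions $G_n$ that converge to $G$ at its continuity points. Let $v_n$ be the value \eqref{eq:value} for the weight $-\dd G_n/\dd t$, and put $z_n=v_n-G_nu$. By Lemma \ref{lem:reg},
\[
\partial_tz_n+H(z_n'+G_nu',\ z_n''+G_nu'')=0 .
\]
The difference quotients $y=[z_n(t,\xi+\varepsilon)-z_n(t,\xi)]/\varepsilon$ are bounded by $2\|u'\|_\infty$. Subtracting the equations at $\xi+\varepsilon$ and at $\xi$ shows that $y$ solves an equation as in (a), with bounds independent of $n$ and $\varepsilon$. Hence $z_n'$ and $z_n''$ are locally bounded and equicontinuous, and $\partial_tz_n$ is locally bounded.

Along a subsequence, $z_n$, $z_n'$ and $z_n''$ converge locally uniformly to $z$, $z'$ and $z''$. Put $v=z+Gu$. Then $v$, $v'$ and $v''$ are continuous in $\xi$ and right-continuous in $t$. As measures in $t$,
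\begin{equation}\label{eq:measureHJB}
\dd v(t,\xi)=-H(v',v'')\,\dd t-u(\xi)\,\dd F(t).
\end{equation}
Passing to the limit at continuity times of $G$ and then using right-continuity, we obtain for all $t\ge0$
\[
0\le v\le\|u\|_\infty G(t),\qquad v''+Nv'\ge0,\qquad v'\ge\delta_T(\xi)\,[G(t)-G(t+T)] .
\]
In particular $v'>0$. Define $R$ and $\eta$ as in \eqref{eq:eta}, and let $\hat m=\eta\wedge M\in I$.

\medskip\noindent
\emph{Step 2: $\hat m$ satisfies the cap.}
The time derivative $-H(v',v'')$ of $z$ is continuous in $\xi$, locally uniformly in $t$. So It\^o's formula applies to $z$, by mollification in $t$. Combine it with integration by parts for $G(t)u(\xi_t)$. For every leverage process with values in $[0,M]$, this gives
\begin{equation}\label{eq:gap}
v(0,\log x_0)-\E\,U(X_\tau)=\tfrac12\theta^2\,\E\int_0^\infty v'\,\big[\eta-(2m_t-m_t^2R)\big]\dd t .
\end{equation}
The integrand is nonnegative, and it vanishes only when $m_t=\hat m(t,\xi_t)$.

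By (b), the feedback $\hat m$ defines an admissible portfolio, for which \eqref{eq:gap} is zero. By (i), this portfolio is dominated by one that follows a $c$-capped rule $m$. The leverage of the latter is at most $L<M$, so \eqref{eq:gap} applies to it and must also be zero. Thus, along the dominating portfolio, $m(t,X_t)=\hat m(t,\xi_t)$ a.e.

By (c), for a.e.\ $t$ the functions $m(t,{\rm e}^\xi)$ and $\hat m(t,\xi)$ agree on a dense set of $\xi$. Recall that $\hat m$ is continuous in $\xi$ and right-continuous in $t$. Therefore, for every $t\geq0$, we have $\hat m\le L$, and ${\rm e}^\xi J(\hat m(t,\xi))$ is nondecreasing in $\xi$.

\medskip\noindent
\emph{Step 3: conclusion.}
Since $\hat m<M$, we have $\hat m=\eta=1/R$. So $v(t,\log x)$ is concave in $x$. The computation \eqref{eq:ito}--\eqref{eq:regret}, with $\dd F$ in place of $\varphi\,\dd t$, shows that $V^U(t,x)\le v(t,\log x)$. The feedback $\hat m$ gives equality.

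By Lemma \ref{lem:equiv}, $\dd\hat m\le\Psi(\hat m)\dd\xi$ as measures in $\xi$. Using \eqref{eq:eta} and $v''=(1-1/\hat m)v'$, we obtain
\[
\dd\big[H(v',v'')-cv\big]=\tfrac12\theta^2v'\,\big[\dd\hat m-\Psi(\hat m)\dd\xi\big]\le0 .
\]
On the other hand, \eqref{eq:measureHJB} gives
\[
\Delta^U({\rm e}^\xi)+u(\xi)\int_{(t_1,t_2]}{\rm e}^{ct}\dd F(t)=-\int_{t_1}^{t_2}{\rm e}^{ct}\big[H(v',v'')-cv\big]\dd t .
\]
The right side is nondecreasing in $\xi$, and the integral on the left is at most ${\rm e}^{ct_2}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Theorem \ref{thm:main} shows that (ii) implies (i). Assume (i). Fix $p>1$, and let $U(x)=1-[(1-x)^+]^p$.

\medskip\noindent
\emph{Step 1: staircase utilities remove the term ${\rm e}^{ct_2}U$.}
For $1\le j<n$ define $y_{n,j}$ by $U({\rm e}^{y_{n,j}})=j/n$. Let $U_n$ be the regular utility with
\[
u_n(\xi)=\frac1n\sum_{j=1}^{n-1}\psi\big(N_n(\xi-y_{n,j})\big).
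\]
Choose $N_n$ so large that $\|U_n-U\|_\infty\le3/n$, and that $u_n'\le1/n$ outside a set of measure $2^{-n}$. Then $\dd U_n/\dd x\to0$ a.e.

The functions $V^{U_n}(t,\cdot)$ are concave and converge uniformly to $V^U(t,\cdot)$. Hence their derivatives converge a.e. By Lemma \ref{lem:delta},
\[
\frac{\dd\Delta^U}{\dd x}=\lim_n\frac{\dd\Delta^{U_n}}{\dd x}\ \ge\ -{\rm e}^{ct_2}\lim_n\frac{\dd U_n}{\dd x}=0\qquad\text{a.e.}
\]
As a difference of concave functions, $\Delta^U$ is locally Lipschitz on $(0,\infty)$. So it is nondecreasing.

Since $r\ge0$, we have $V^U(t,1)=G(t)$. For $0<\varepsilon<1$ put
\[
\Gamma_\varepsilon(t):=V^U(t,1)-V^U(t,1-\varepsilon)=\inf_{X_t=1-\varepsilon}\E\int_{(t,\infty)}\big[(1-X_s)^+\big]^p\dd F(s).
\]
The times $t_1<t_2$ were arbitrary. We have therefore shown that ${\rm e}^{ct}\Gamma_\varepsilon(t)$ is nondecreasing on $(0,\infty)$.

\medskip\noindent
\emph{Step 2: the functions $\Gamma_\varepsilon$ recover the law of $\tau$.}
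Let
\[
d_\varepsilon(h)=\big(1-(1-\varepsilon){\rm e}^{rh}\big)^+,\qquad \lambda=\frac{p\,\theta^2}{2(p-1)} .
\]
With $Z$ as in Lemma \ref{lem:K}, every admissible portfolio with $X_t=1-\varepsilon$ satisfies $\E[(Z_{t+h}/Z_t)(1-X_{t+h})^+]\ge d_\varepsilon(h)$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E\big[(1-X_{t+h})^+\big]^p\ge{\rm e}^{-\lambda h}d_\varepsilon(h)^p .
\end{equation}

Suppose first that $r>0$. Holding only the bond makes the left side of \eqref{eq:holder} equal to $d_\varepsilon(h)^p$. The support of $d_\varepsilon$ shrinks to $\{0\}$ as $\varepsilon\to0$. Hence, in the sense of distributions on $(0,\infty)$,
\[
\Gamma_\varepsilon(t)\,\dd t\Big/\int_0^\infty d_\varepsilon(h)^p\dd h\ \longrightarrow\ \dd F(t).
\]

Suppose next that $r=0$, so that $d_\varepsilon\equiv\varepsilon$. Hold $(1-X)\varpi/(p-1)$ until wealth reaches $0$. Up to that time $1-X$ is a geometric Brownian motion, and both ${\rm e}^{\lambda h}(1-X_{t+h})^p$ and $(1-X_{t+h})^{2p-1}$ are martingales. So the probability of ruin is at most $\varepsilon^{2p-1}$, and the left side of \eqref{eq:holder} is at most $\varepsilon^p{\rm e}^{-\lambda h}+\varepsilon^{2p-1}$. Therefore
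\[
\lim_{\varepsilon\to0}\lambda\,\varepsilon^{-p}\,\Gamma_\varepsilon(t)=\int_{(t,\infty)}\lambda\,{\rm e}^{-\lambda(s-t)}\dd F(s).
\]
As $p\downarrow1$ we have $\lambda\to\infty$, and the right side converges to $\dd F$ in the sense of distributions.

In both cases, ${\rm e}^{ct}\dd F(t)$ is a distributional limit of nondecreasing functions on $(0,\infty)$. Its derivative is thus a nonnegative distribution. So $\tau$ has a density $f$ with ${\rm e}^{ct}f(t)$ nondecreasing, which is (ii).
\end{proof}

Let $c^*\in(0,\infty]$ be the least $c$ such that $\tau$ has an exponential factor of rate $c$, with $c^*=\infty$ if there is none. For a positive $C^1$ density,
\[
c^*=\sup_{t>0}\Big(-\frac{\dd}{\dd t}\log f(t)\Big).
\]
Write $L(c)$ for the root $L>1$ of \eqref{eq:L} with $k=q=0$, and put $L(\infty)=\infty$. By Theorem \ref{thm:converse}, $c^*$ is the best parameter of the cap. The next corollary concerns the level of leverage alone.

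\begin{corollary}[minimum leverage]\label{cor:level}
Let the parameters be constant, and let $\tau$ have a log-concave density. For $M<\infty$, every admissible portfolio is dominated by one with $|\sigma^\T\pi|\le M\theta X$ if and only if $M\ge L(c^*)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. If $\tau$ is unbounded, then $-\frac{\dd}{\dd t}\log f$ increases to $c^*$. If $\tau$ is bounded, then $c^*=\infty$. In either case $\E\,{\rm e}^{a\tau}<\infty$ for all $a<c^*$. Necessity now follows from Proposition \ref{prop:level}.
\end{proof}

\begin{corollary}[minimum variance of the exit time]
Let the parameters be constant. If every admissible portfolio is dominated by a $c$-capped portfolio, then, with $L=L(c)$,
\[
(L-1)\Big(\frac{\theta^2}{2}+\frac rL\Big)\sqrt{{\rm Var}\,\tau}\ \ge\ 1 .
\]
Equality holds if and only if $\tau$ is a constant plus an exponential time of rate $c$.
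\end{corollary}

\begin{proof}
By Theorem \ref{thm:converse}, ${\rm Var}\,\tau={\rm Var}\,\tau_0+c^{-2}$, where the variances may be infinite. Now use \eqref{eq:L}.
\end{proof}

\begin{example}[exit laws]
We have $c^*=\lambda$ for a gamma law with rate $\lambda$ and shape at least $1$, and for a fixed date followed by an exponential delay of rate $\lambda$. For the Pareto density proportional to $(1+t/b)^{-a-1}$ we have $c^*=(a+1)/b$, which exceeds the largest hazard rate $a/b$. For a Gompertz law, for a law with an atom and for a bounded exit time, $c^*=\infty$. The last case includes the horizons $\tau\wedge T$ of \cite{CLW}. For these, with constant parameters and an independent $\tau$, Proposition \ref{prop:level} shows that no bound on the level of leverage is possible either.
\end{example}

\begin{example}[numerical example]
Take the market used for illustration in \cite{CLW}, with interest rate $0.1$, appreciation rate $0.3$ and volatility $0.5$. Then $\theta=0.4$ and $\varpi=0.8$. The last row of the table bounds the fraction of wealth that any investor with monotone preferences needs to hold in the stock.
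\begin{center}
\begin{tabular}{l|ccc}
rate $c$ of the exponential factor & $0.1$ & $0.5$ & $0.8$\\ \hline
$L(c)$ & $1.72$ & $6.20$ & $9.88$\\
$L(c)\,\varpi$ & $1.38$ & $4.96$ & $7.90$
\end{tabular}
\end{center}
\end{example}

\section{Conclusion}

We have compared portfolios with nonnegative wealth by the whole law of the wealth at a random exit time. In a regime-switching market that satisfies Assumption \ref{ass:market}, an exponential factor in the exit time ensures that every portfolio is dominated by a feedback portfolio with an explicit cap on its leverage. This gives a mutual fund theorem for all monotone criteria, and optimal portfolios for those that are weakly upper semicontinuous. For constant parameters and an independent exit time, the exponential factor is also necessary, and its least rate determines the best cap.

Three questions remain open. We have not determined the best cap for a given market with several regimes. Outside the cases covered by Proposition \ref{prop:level}, we do not know the best bound on the level of leverage alone. Finally, the comparison with a time translate uses the time homogeneity of the chain, so general predictable parameters need a different argument.

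\begin{thebibliography}{99}

\bibitem{ABB} Arrow K J, Barankin E W and Blackwell D, Admissible points of convex sets, in \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 87--91.

\bibitem{Bass} Bass R F, \emph{Diffusions and Elliptic Operators}, Springer, 1998.

\bibitem{BY} Bayraktar E and Young V R, Optimally investing to reach a bequest goal, \emph{Insurance Math. Econom.}, 2016, 70: 1--10.

\bibitem{BC} B\'enilan P and Crandall M G, Regularizing effects of homogeneous evolution equations, in \emph{Contributions to Analysis and Geometry}, Johns Hopkins University Press, 1981, 23--39.

\bibitem{BS} Bernard C and Sturm S, Cost-efficiency in incomplete markets, arXiv:2206.12511.

\bibitem{BEJM} Blanchet-Scalliet C, El Karoui N, Jeanblanc M and Martellini L, Optimal investment decisions when time-horizon is uncertain, \emph{J. Math. Econom.}, 2008, 44: 1100--1113.

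\bibitem{BP} Bouchard B and Pham H, Wealth-path dependent utility maximization in incomplete markets, \emph{Finance Stoch.}, 2004, 8: 579--603.

\bibitem{Browne} Browne S, Beating a moving target: optimal portfolio strategies for outperforming a stochastic benchmark, \emph{Finance Stoch.}, 1999, 3: 275--294.

\bibitem{Carpenter} Carpenter J N, Does option compensation increase managerial risk appetite?, \emph{J. Finance}, 2000, 55: 2311--2331.

\bibitem{CLW} Chen T, Liu R and Wu Z, Continuous-time mean-variance portfolio selection under non-Markovian regime-switching model with random horizon, arXiv:2205.06434.

\bibitem{DNS} Dehm C, Nguyen T and Stadje M, Non-concave expected utility optimization with uncertain time horizon, arXiv:2005.13831.

\bibitem{Drechsler} Drechsler I, Risk choice under high-water marks, \emph{Rev. Financ. Stud.}, 2014, 27: 2052--2096.

\bibitem{Dybvig} Dybvig P H, Distributional analysis of portfolio choice, \emph{J. Business}, 1988, 61: 369--393.

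\bibitem{FS} Fleming W H and Soner H M, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{Hobson} Hobson D G, Volatility misspecification, option pricing and superreplication via coupling, \emph{Ann. Appl. Probab.}, 1998, 8: 193--205.

\bibitem{Kruzhkov} Kruzhkov S N, Nonlinear parabolic equations with two independent variables, \emph{Trudy Moskov. Mat. Obshch.}, 1967, 16: 329--346.

\bibitem{Krylov80} Krylov N V, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Krylov87} Krylov N V, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.

\bibitem{Lieberman} Lieberman G M, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{Markowitz} Markowitz H, Portfolio selection, \emph{J. Finance}, 1952, 7: 77--91.

\bibitem{PW} Panageas S and Westerfield M M, High-water marks: high risk appetites? Convex compensation, long horizons, and portfolio choice, \emph{J. Finance}, 2009, 64: 1--36.

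\bibitem{Wang} Wang L, On the regularity theory of fully nonlinear parabolic equations: II, \emph{Comm. Pure Appl. Math.}, 1992, 45: 141--178.

\bibitem{Yaari} Yaari M E, Uncertain lifetime, life insurance, and the theory of the consumer, \emph{Rev. Econom. Stud.}, 1965, 32: 137--150.

\bibitem{Yu} Yu Z, Continuous-time mean-variance portfolio selection with random horizon, \emph{Appl. Math. Optim.}, 2013, 68: 333--359.

\bibitem{ZhouLi} Zhou X Y and Li D, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.}, 2000, 42: 19--33.

\bibitem{ZhouYin} Zhou X Y and Yin G, Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model, \emph{SIAM J. Control Optim.}, 2003, 42: 1466--1482.

\end{thebibliography}

\end{document}
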